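\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\hp}{\operatorname{hp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\gadget}{\mathcal{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\arc}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The least number of reasoning paths is hard to approximate]{The least number of reasoning paths in a proof\\ is hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The steps of a formal proof can be written down in many orders, and each order breaks the proof into runs in which every step after the first cites the step just before it. P\k{a}k showed that minimizing the number of these runs, the Acyclic Hamiltonian Partition problem, is NP-hard for proof graphs of in-degree and out-degree at most two. We show that on such graphs, even if every vertex meets at most three arcs, it is NP-hard to approximate the minimum within any constant factor. Moreover, unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm approximates it within $(\log n)^{1/4-\varepsilon}$ for any fixed $\varepsilon>0$, where $n$ is the number of steps. The same bounds hold for the jump number of a partial order.
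\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

A proof checker accepts the steps of a proof in any order that respects their dependencies. For a reader the order matters. A step is easier to follow when one of its premises stands on the preceding line, and the Mizar language marks this situation with the keyword \texttt{then}. A script thus falls into runs of steps joined by \texttt{then}, called reasoning paths. At the start of each of them the reader has to take up a new line of thought.

P\k{a}k \cite{Pak} studied the task of reordering a proof so that it has as few reasoning paths as possible. He expressed it as the Acyclic Hamiltonian Partition problem (AHP) and proved that AHP is NP-complete for directed acyclic graphs whose in-degrees and out-degrees are at most two. He proposed approximation algorithms as the next goal.

His theorem leaves much room for such algorithms. The reduction maps a digraph $\langle V,E\rangle$ with a minimum feedback arc set of size $s$ to an instance with optimum $|V|(|E|+1)+s$. The part of the optimum that is hard to compute is therefore a vanishing fraction of the whole. In this paper we show that the optimum is hard to determine even up to a large factor.

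\subsection{Related works}

The optimum of AHP is one more than the \emph{jump number} of the reachability order of the graph. Computing the jump number is NP-hard \cite{Pulleyblank}, also for orders of height two \cite{BH} and for interval orders \cite{Mitas}. Soto and Telha \cite{ST} recently proved NP-hardness for two-dimensional interval orders. The problem is fixed-parameter tractable \cite{McCartin}, and exact exponential algorithms are given in \cite{Kozma,KT}. Other criteria for ordering the steps of a proof are considered in \cite{Pak,LKR}.

Constant approximation ratios are known for special classes, for instance $3/2$ for interval orders \cite{Mitas} and $3$ for two-dimensional orders \cite{ST}. For orders of height two the problem amounts to finding a largest matching without alternating cycles in a bipartite graph \cite{CC}, which is APX-hard \cite{Mishra}. Such orders cannot give a lower bound above $2$, because each path has at most two vertices. A recent preprint \cite{OpenAI} shows that directed feedback vertex set is NP-hard to approximate within any constant factor, but the additive term described above prevents P\k{a}k's reduction from carrying such a gap over to AHP. We know of no published result that excludes a $2$-approximation for AHP or for the jump number.

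\medskip

We prove two lower bounds (Theorem~\ref{main}). They hold for graphs with in-degree and out-degree at most two in which, in addition, every vertex meets at most three arcs.
\begin{itemize}
\item It is NP-hard to approximate AHP within any constant factor.
\item Unless NP has quasi-polynomial-time algorithms, AHP on $n$ vertices cannot be approximated in quasi-polynomial time within $(\log n)^{1/4-\varepsilon}$ for any fixed $\varepsilon>0$.
\end{itemize}
The number three cannot be lowered to two, since the problem is then solvable in polynomial time.

The proof uses the PCP theorem and Hoeffding's inequality and is otherwise self-contained. Several of its ideas come from earlier work. The arrays of Subsection~\ref{lists} are a row-and-column form of the multi-prover protocol that Chuzhoy and Naor \cite{CN} designed for Metric Labeling; see also \cite{KKMR}, where the exponent $1/4$ appears for $0$-Extension. Our gadget develops P\k{a}k's grid, which can be covered either by its rows or by its columns, into a graph that can be covered by parallel lines in many directions. Layered lattice graphs in which straight lines are the unique paths between their ends were used by Hesse \cite{Hesse}. Finally, we use the fact that shifting all $d$ coordinates of a smooth product distribution changes it by an amount proportional to $\sqrt d$ rather than $d$, as in Raz \cite{Raz} and Kindler, O'Donnell, Rao and Wigderson \cite{KORW}.

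Section~\ref{graphs} recalls the graph model of a proof, and Section~\ref{formulation} formulates the approximation problem. In Section~\ref{strict} we add an auxiliary kind of constraint and show how to simulate it in graphs of degree three. Section~\ref{hardness} contains the reduction and the main theorem. Section~\ref{consequences} draws the consequences for proof scripts and partial orders, and Section~\ref{conclusion} lists what remains open.

\section{Graph representation of proofs}\label{graphs}

Following \cite{Pak}, we represent a proof by a directed acyclic graph (DAG) $G=\langle V,E\rangle$. Its vertices are the steps, and an arc $\arc ab$ says that step $b$ cites step $a$. The model of \cite{Pak} also allows arcs that constrain the order without being citations. Our final graphs do not need them, so the lower bounds apply to that model as well.

Take a topological sorting of $G$ and cut it between every two consecutive vertices that are not joined by an arc. The pieces are the \emph{maximal reasoning paths} of the sorting. We write $\hp(G)$ for the least number of pieces over all topological sortings.

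An \emph{ordered partition} of $G$ is a sequence $P_1,\ldots,P_r$ of vertex-disjoint directed paths that cover $V$, such that $i\le j$ whenever an arc leads from $P_i$ to $P_j$. A path may consist of one vertex. The maximal reasoning paths of a sorting form an ordered partition. Conversely, writing out the paths of an ordered partition one after another gives a topological sorting with at most $r$ pieces. Hence $\hp(G)$ is also the least size of an ordered partition. Apart from the choice of the order, these are the acyclic Hamiltonian partitions of \cite{Pak}.

For example, suppose that each of the steps $b,b'$ cites both $a$ and $a'$. The paths $a\to b$ and $a'\to b'$ cover the graph, but the arcs $\arc a{b'}$ and $\arc{a'}b$ require each path to precede the other, and three paths are needed. Our lower bound comes from many crossings of this kind.

An arc $\arc ab$ is a \emph{shortcut} if some directed path with at least two arcs also leads from $a$ to $b$.

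\begin{lem}\label{basic}
Let $G$ be a DAG.
\begin{enumerate}
\item[(a)] If $a$ and $b$ lie on the same path $P_i$ of an ordered partition, then every vertex of every directed path from $a$ to $b$ lies on $P_i$ between $a$ and $b$.
\item[(b)] Deleting all shortcuts does not change $\hp(G)$.
\end{enumerate}
\end{lem}
\begin{proof}
The index of the part does not decrease along a directed path, so all the vertices in (a) lie on $P_i$. They lie between $a$ and $b$ because $G$ is acyclic. For (b), the deletion preserves reachability and hence the set of topological sortings, and the ends of a shortcut are never consecutive in a sorting.
\end{proof}

\section{Formulation of the approximation problem}\label{formulation}

AHP asks whether $\hp(G)\le K$ for a given DAG $G$ and integer $K$. An algorithm \emph{approximates AHP within} $\rho(n)$ if, for every DAG $G$ with $n$ vertices, it returns an ordered partition of size at most $\rho(n)\hp(G)$. Such an algorithm solves the following problem.

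\medskip
\noindent\textbf{Acyclic Hamiltonian Partition with gap $\rho$}:\\
\hspace*{1.5em}\textsc{Instance}: A DAG $G$ and an integer $K\ge1$ such that $\hp(G)\le K$ or $\hp(G)>\rho(n)K$.\\
\hspace*{1.5em}\textsc{Question}: Is $\hp(G)\le K$?
\medskip

We call a DAG \emph{subcubic} if every vertex has in-degree at most two, has out-degree at most two, and meets at most three arcs. Logarithms are to base two. Quasi-polynomial time means deterministic time $2^{(\log n)^{O(1)}}$, and $\mathrm{QP}$ is the class of problems decidable in this time.

\section{Acyclic Hamiltonian Partition with strict pairs}\label{strict}

It is convenient to be able to demand, for any number of pairs of vertices, that one vertex lie on a strictly earlier path than the other.

\begin{defi}
A \emph{system} is a triple $\Sys=\langle V,A,S\rangle$ with $A,S\subseteq V\times V$ such that $\langle V,A\cup S\rangle$ is acyclic and $\langle V,A\rangle$ has in-degrees and out-degrees at most two. The elements of $A$ are \emph{arcs}, and the elements of $S$ are \emph{strict pairs}. An \emph{ordered partition of $\Sys$} is an ordered partition $P_1,\ldots,P_r$ of $\langle V,A\rangle$ such that $i<j$ whenever $\arc ab\in S$, $a\in P_i$ and $b\in P_j$. Its least possible size is denoted by $\hp(\Sys)$.
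\end{defi}

The partition into single vertices, suitably ordered, shows that $\hp(\Sys)$ is defined. Strict pairs can be removed at the cost of a factor two.

\begin{lem}\label{simulate}
From a system $\Sys$ one can construct in polynomial time a subcubic DAG $G$ without shortcuts such that $\hp(\Sys)\le\hp(G)\le2\hp(\Sys)$.
\end{lem}
\begin{proof}
Take two copies of $\langle V,A\rangle$, on the sets $V\times\{0\}$ and $V\times\{1\}$. Join them by the \emph{links}
\[
\arc{(a,0)}{(a,1)}\quad\text{for }a\in V,
\qquad
\arc{(a,1)}{(b,0)}\quad\text{for }\arc ab\in S.
\]
The copied arcs and the links form an acyclic graph: sort $\langle V,A\cup S\rangle$ topologically and replace each $a$ by $(a,0),(a,1)$.

Now replace every $v\in V\times\{0,1\}$ by a directed path, its \emph{spine}. The spine consists, in this order, of
\begin{itemize}
\item an entry vertex,
\item two consecutive vertices $e_3,e_4$ for each link $e$ that enters $v$,
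\item a centre vertex,
\item two consecutive vertices $e_1,e_2$ for each link $e$ that leaves $v$,
\item an exit vertex.
\end{itemize}
For each copied arc $\arc vw$ add an arc from the exit of $v$ to the entry of $w$. For each link $e$ add the arcs $\arc{e_1}{e_3}$ and $\arc{e_2}{e_4}$. The resulting graph $G$ is acyclic and subcubic. We prove the inequalities for this graph. Its shortcuts can then be deleted by Lemma~\ref{basic}(b).

Let $P_1,\ldots,P_r$ be an ordered partition of $\Sys$. In the sequence
\[
P_1\times\{0\},\ P_1\times\{1\},\ \ldots,\ P_r\times\{0\},\ P_r\times\{1\}
\]
no copied arc and no link leads to an earlier path. Replacing vertices by their spines gives an ordered partition of $G$ of size $2r$.

Conversely, let $Q_1,\ldots,Q_r$ be an ordered partition of $G$. Consider the part of some $Q_i$ between two successive centres, and suppose that it leaves the first spine by an arc that belongs to a link $e$. The vertices before the centre of a spine have out-degree one, so this part contains $e_1\to e_3\to e_4$ or $e_1\to e_2\to e_4$. By Lemma~\ref{basic}(a), however, both $e_2$ and $e_3$ lie on $Q_i$ between $e_1$ and $e_4$, a contradiction. So the part follows a copied arc. Thus the centres on each $Q_i$ form a path, possibly empty, in one of the two copies of $\langle V,A\rangle$.

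Keep the nonempty paths in copy $0$, in their given order. They partition $V$. If $\arc ab\in A$, then the centre of $(b,0)$ is reachable from the centre of $(a,0)$, so the arc does not lead to an earlier path. If $\arc ab\in S$, then a directed path of $G$ visits the centres of $(a,0)$, $(a,1)$ and $(b,0)$ in this order. The first two lie on different paths $Q_i$, so the path of $a$ strictly precedes the path of $b$. Hence $\hp(\Sys)\le r$.
\end{proof}

\section{The inapproximability of the AHP problem}\label{hardness}

We start from the PCP theorem \cite{ALMSS,AS} in the following form, which is contained in \cite[Proposition~2.1.2]{Feige}.

\begin{thm}\label{pcp}
There are a constant $\varepsilon_0>0$ and a polynomial-time algorithm that turns a 3CNF formula $F$ into a nonempty CNF formula $F^*$, each clause of which consists of three literals on distinct variables, with the following properties. If $F$ is satisfiable, then so is $F^*$. Otherwise every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses of $F^*$.
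\end{thm}

We also use Hoeffding's inequality \cite{Hoeffding}. If $Y_1,\ldots,Y_p$ are independent, have mean zero and satisfy $|Y_i|\le M$, then
\begin{equation}\label{hoeffding}
\Pr[Y_1+\cdots+Y_p\ge\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2pM^2}\Bigr)\qquad(\lambda>0).
\end{equation}

Fix a formula $F$ and an integer $L\ge2$, which will determine the gap. Put $\gamma=1/\lceil18/\varepsilon_0\rceil$ and
\begin{equation}\label{params}
k=\kappa L^2\lceil\log L\rceil,\quad d=48k^2,\quad m=12kL,\quad B=\gamma k^2,\quad H=2B+1.
\end{equation}
Here $\kappa$ is a fixed multiple of $1/\gamma$, so that $B$ is a positive integer. We take $\kappa$ so large that $4\kappa\le2^{\gamma^2\kappa/6912-4}$. Since $k\le\kappa L^3$, this gives
\begin{equation}\label{kappa}
4k\exp\Bigl(-\frac{\gamma^2k}{6912L^2}\Bigr)\le\frac1L\qquad\text{for all }L\ge2.
\end{equation}

A \emph{word} is an element of $\{-1,1\}^d$, and $\dist$ denotes the Hamming distance. We split every vector $x\in\ZZ^d$ into $2k$ \emph{blocks} $x^{(1)},\ldots,x^{(2k)}$ of length $24k$.

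In Subsection~\ref{lists} we turn $F$ into a problem of choosing words from lists. In Subsection~\ref{gadgets} we build a gadget that has a small partition for each word of a list. In Subsection~\ref{system} we couple the gadgets and obtain a small ordered partition from a satisfying assignment. Subsection~\ref{soundness} treats the converse direction.

\subsection{The lists of words}\label{lists}

An \emph{occurrence} is a pair $(C,y)$, where $C$ is a clause of $F^*$ and $y$ is a variable of $C$. Let $U$ be the set of all $k\times k$ arrays of occurrences. Two arrays belong to the same \emph{class of row $i$} if they agree outside row $i$ and have the same clauses, entry by entry, in row $i$. They belong to the same \emph{class of column $j$} if they agree outside column $j$ and have the same variables, entry by entry, in column $j$. Two distinct arrays are \emph{adjacent} if they belong to a common class of some row or column.

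Let $u\in U$ have entries $(C_{ij},y_{ij})$. A \emph{label} of $u$ selects, independently for all $i$ and $j$, an assignment $\alpha_{ij}\in\{0,1\}^3$ to the variables of $C_{ij}$ that satisfies this clause. We write $\beta_{ij}$ for the value that $\alpha_{ij}$ gives to $y_{ij}$. The label has $2k$ \emph{components}, each a string of $3k$ bits: the $k$ columns of the matrix $(\alpha_{ij})$, and the $k$ rows of the matrix $(\beta_{ij})$ padded with zeros.

Fix an encoding $\{0,1\}^{3k}\to\{-1,1\}^{24k}$ under which distinct strings have images at distance at least $6k$. By \eqref{hoeffding}, a ball of radius $6k$ contains at most a fraction $e^{-3k}$ of $\{-1,1\}^{24k}$, so a greedy search finds such an encoding in time $2^{O(k)}$. Encoding the components of a label, one per block, gives a word. Let $\Lambda_u$ be the set of words of the labels of $u$.

\begin{lem}\label{selection}
\leavevmode
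\begin{enumerate}
\item[(a)] If $F$ is satisfiable, there are words $\theta_u\in\Lambda_u$, $u\in U$, such that $\theta_u$ and $\theta_v$ differ in at most one block whenever $u$ and $v$ are adjacent.
\item[(b)] Let $F$ be unsatisfiable. Suppose that words $\theta_u\in\Lambda_u$ are given for the arrays of a set $U'\subseteq U$, and that $\dist(\theta_u,\theta_v)\le6B$ for all adjacent $u,v\in U'$. Then $|U\setminus U'|\ge\gamma|U|$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Read all labels off one satisfying assignment of $F^*$. Within a class of row $i$, the matrix $\alpha$ is constant and $\beta$ varies only in row $i$. Within a class of column $j$, the matrix $\beta$ is constant and $\alpha$ varies only in column $j$.

(b) Give each $u\in U'$ a label with word $\theta_u$, and label the other arrays arbitrarily. Denote the resulting values by $\alpha_{ij}(u)$ and $\beta_{ij}(u)$, and put $\eta=|U\setminus U'|/|U|$. Since $6B=6k\cdot\gamma k$, the labels of adjacent arrays of $U'$ differ in at most $\gamma k$ components.

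Choose $u\in U$ and $i,j\in\{1,\ldots,k\}$ uniformly and independently. Then choose, uniformly and independently, $u'$ in the class of row $i$ that contains $u$, and $u''$ in the class of column $j$ that contains $u$. Each of $u'$ and $u''$ is uniformly distributed on $U$. Let $(C,y)$ be the entry of $u$ at position $(i,j)$. Let $\mathcal E$ be the event that the assignment $\alpha_{ij}(u')$ gives $y$ a value different from $\beta_{ij}(u'')$.

We claim that $\Pr[\mathcal E]\ge\varepsilon_0/3$. Condition on $i$, $j$ and all other entries of $u$, so that $(C,y)$ is a uniform occurrence. The distribution of $\alpha_{ij}(u')$ now depends only on $C$, that of $\beta_{ij}(u'')$ depends only on $y$, and the two are independent given $(C,y)$. Draw independently from these distributions one satisfying assignment for each clause and one value for each variable. The conditional probability of $\mathcal E$ is the expected fraction of occurrences at which these draws disagree. The values of the variables always falsify at least a fraction $\varepsilon_0$ of the clauses, and each falsified clause gives a disagreement at one of its three occurrences. This proves the claim.

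If $\mathcal E$ occurs, then $\alpha_{ij}(u)\ne\alpha_{ij}(u')$ or $\beta_{ij}(u)\ne\beta_{ij}(u'')$. With probability at least $1-2\eta$ both $u$ and $u'$ lie in $U'$, and then their matrices $\alpha$ differ in at most $\gamma k$ columns. As $j$ is independent of $(u,u')$, the first alternative has probability at most $2\eta+\gamma$. The same bound holds for the second, because $i$ is independent of $(u,u'')$. Hence $4\eta+2\gamma\ge\varepsilon_0/3\ge6\gamma$, that is, $\eta\ge\gamma$.
\end{proof}

\subsection{The gadgets}\label{gadgets}

We first construct a finite set that is almost invariant under translation by any word. For $s\in\ZZ$ and $x\in\ZZ^d$ let
\[
f(s)=\max\{0,m-|s|\},\qquad w(x)=\prod_{p=1}^d f(x_p)^2 .
\]
The set of \emph{points} is
\[
Z=\{(x,\ell,h)\in\ZZ^d\times\ZZ\times\ZZ:\ 1\le\ell\le w(x),\ 1\le h\le L\}.
\]
The coordinate $\ell$ only serves to give $x$ the multiplicity $w(x)$. For $z=(x,\ell,h)$ and a word $\theta$ we write
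\[
z+\theta=(x+\theta,\ell,h+1),\qquad z-\theta=(x-\theta,\ell,h-1).
\]
The point $z$ is \emph{$\theta$-typical} if $|\theta^{(i)}\cdot x^{(i)}|\le B$ for every block $i$.

\begin{lem}\label{points}
For every word $\theta$, at most $2|Z|/L$ points $z$ satisfy $z-\theta\notin Z$, and at most $|Z|/L$ points are not $\theta$-typical.
\end{lem}
\begin{proof}
Let $W=\sum_s f(s)^2=m(2m^2+1)/3$. For a uniformly random point, $x$ has the product distribution $\mu(x)=w(x)/W^d$. Put $\mu'(x)=\mu(x-\theta)$. From $\sum_s(f(s)-f(s-1))^2=2m$ we get $\sum_sf(s)f(s\pm1)=W-m$. Therefore
\[
\sum_x\sqrt{\mu(x)\mu'(x)}=\Bigl(1-\frac mW\Bigr)^d\ge1-\frac{3d}{2m^2},
\qquad\text{so}\qquad
\bigl\|\sqrt\mu-\sqrt{\mu'}\bigr\|_2\le\frac{\sqrt{3d}}m=\frac1L .
\]
By the Cauchy--Schwarz inequality, the fraction of points with $\ell>w(x-\theta)$ is
\[
\sum_x\max\{0,\mu(x)-\mu'(x)\}=\tfrac12\|\mu-\mu'\|_1
\le\tfrac12\bigl\|\sqrt\mu-\sqrt{\mu'}\bigr\|_2\,\bigl\|\sqrt\mu+\sqrt{\mu'}\bigr\|_2\le\frac1L .
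\]
The fraction of points with $h=1$ is $1/L$. All remaining points satisfy $z-\theta\in Z$.

The coordinates of $x$ are independent, symmetric and bounded by $m$. By \eqref{hoeffding} and a union bound over the $2k$ blocks, the fraction of points that are not $\theta$-typical is at most
\[
4k\exp\Bigl(-\frac{B^2}{48km^2}\Bigr)=4k\exp\Bigl(-\frac{\gamma^2k}{6912L^2}\Bigr).
\]
This is at most $1/L$ by \eqref{kappa}.
\end{proof}

Let $q=2^d$, and let the sequence $c(1),\ldots,c(Lq)$ run $L$ times through all the words, always in the same order. Each of these $L$ passes is a \emph{round}.

\begin{defi}
For a set $\Lambda$ of words, the \emph{gadget} $\gadget(\Lambda)$ has the vertex set $Z\times\{0,1,\ldots,Lq\}$. The vertex $(z,j)$ lies in \emph{layer} $j$. For $1\le j\le Lq$ there are two kinds of arcs from layer $j-1$ to layer $j$, both said to have \emph{colour} $c(j)$:
\begin{itemize}
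\item the \emph{stays} $\arc{(z,j-1)}{(z,j)}$, for all $z\in Z$;
\item if $c(j)\in\Lambda$, the \emph{moves} $\arc{(z,j-1)}{(z+c(j),j)}$, for all $z\in Z$ with $z+c(j)\in Z$.
\end{itemize}
\end{defi}

The in-degrees and out-degrees of a gadget are at most two. Every word $\xi$ defines a function on its vertices, which we think of as a clock. Let $\clip(s)=\max\{-B,\min\{B,s\}\}$, and let $\nu_\xi(j)$ be the number of times that $\xi$ occurs among $c(1),\ldots,c(j)$. For $z=(x,\ell,h)$ put
\begin{equation}\label{clock}
t_\xi(z,j)=\nu_\xi(j)+(d-1)h-\varphi_\xi(x),
\qquad\text{where}\quad
\varphi_\xi(x)=\sum_{i=1}^{2k}\clip\bigl(\xi^{(i)}\cdot x^{(i)}\bigr).
\end{equation}
This function does not depend on $\Lambda$. An arc is \emph{$\xi$-tight} if $t_\xi$ has the same value at both of its ends.

\begin{lem}\label{clocks}
The following hold for every word $\xi$.
\begin{enumerate}
\item[(a)] The function $t_\xi$ does not decrease along any arc. A stay is $\xi$-tight if and only if its colour is not $\xi$. A move can be $\xi$-tight only if its colour is $\xi$, and a move of colour $\xi$ between two $\xi$-typical points is $\xi$-tight.
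\item[(b)] If the word $\xi'$ differs from $\xi$ in at most one block, then $|t_\xi-t_{\xi'}|\le H$ at every vertex.
\item[(c)] If $\theta,\theta'$ are words, $z-\theta\in Z$, $z+\theta'\in Z$ and $0<s<L$, then
\[
t_\xi\bigl(z+\theta',(s+1)q\bigr)-t_\xi\bigl(z-\theta,(s-1)q\bigr)\ge2\dist(\theta,\theta').
\]
\end{enumerate}
\end{lem}
\begin{proof}
The function $\clip$ is nondecreasing and $1$-Lipschitz. Hence for all $x,v\in\ZZ^d$,
\begin{equation}\label{increment}
\varphi_\xi(x+v)-\varphi_\xi(x)\le\sum_{i=1}^{2k}\max\bigl\{0,\xi^{(i)}\cdot v^{(i)}\bigr\}\le\|v\|_1 .
\end{equation}

(a) A stay raises $t_\xi$ by $1$ if its colour is $\xi$, and by $0$ otherwise. A move of colour $\xi$ raises it by $d-(\varphi_\xi(x+\xi)-\varphi_\xi(x))$. This is nonnegative by \eqref{increment}. It is zero when both points are $\xi$-typical, because then no term is clipped and $\xi\cdot\xi=d$. For a word $v\ne\xi$ the middle expression in \eqref{increment} is at most $d-2$, since a block in which $v$ and $\xi$ differ contributes at most $24k-2$. So a move of colour $v$ raises $t_\xi$ by at least $(d-1)-(d-2)=1$.

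(b) We have $|\nu_\xi-\nu_{\xi'}|\le1$ and $|\varphi_\xi-\varphi_{\xi'}|\le2B$.

(c) From the vertex in layer $(s-1)q$ to the vertex in layer $(s+1)q$, both $\nu_\xi$ and $h$ grow by $2$, and $x$ changes by $\theta+\theta'$. By \eqref{increment} the difference is at least $2d-\|\theta+\theta'\|_1=2\dist(\theta,\theta')$.
\end{proof}

\begin{lem}\label{cover}
If $\xi\in\Lambda$, then the spanning subgraph of $\gadget(\Lambda)$ formed by the $\xi$-tight arcs is a disjoint union of at most $5|Z|$ directed paths.
\end{lem}
\begin{proof}
By Lemma~\ref{clocks}(a), the tight arcs between two consecutive layers are all stays or all moves, so they form a matching. Thus the subgraph is a disjoint union of paths, and we count their first vertices. There are $|Z|$ of them in layer $0$. There are none in a layer $j\ge1$ with $c(j)\ne\xi$. If $c(j)=\xi$, then $(z,j)$ can be a first vertex only if $z-\xi\notin Z$ or one of the points $z$, $z-\xi$ is not $\xi$-typical. By Lemma~\ref{points} this leaves at most $4|Z|/L$ vertices in each of these $L$ layers.
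\end{proof}

\subsection{The system \texorpdfstring{$\Sys(F,L)$}{S(F,L)}}\label{system}

For two vertices $a,b\in Z\times\{0,\ldots,Lq\}$ let
\[
\delta(a,b)=\min_{\xi\in\{-1,1\}^d}\bigl(t_\xi(b)-t_\xi(a)\bigr).
\]

\begin{defi}\label{defsystem}
The vertices and arcs of $\Sys(F,L)$ are those of the disjoint union of the gadgets $\gadget(\Lambda_u)$, $u\in U$. We write $(u,a)$ for the vertex $a$ of the gadget of $u$. The pair $\arc{(u,a)}{(v,b)}$ is strict if
\begin{enumerate}
\item[(S1)] $u=v$ and $\delta(a,b)>0$, or
\item[(S2)] $u$ and $v$ are adjacent and $\delta(a,b)>H$.
\end{enumerate}
\end{defi}

This is a system whether or not $F$ is satisfiable. Indeed, fix any word $\xi$. Every strict pair raises $t_\xi$, and every arc raises the layer without lowering $t_\xi$. So there is no cycle.

\begin{lem}\label{complete}
If $F$ is satisfiable, then $\hp(\Sys(F,L))\le5|U||Z|$.
\end{lem}
\begin{proof}
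Take the words $\theta_u$ of Lemma~\ref{selection}(a) and put $T(u,a)=t_{\theta_u}(a)$. Partition the gadget of $u$ into the paths formed by its $\theta_u$-tight arcs. By Lemma~\ref{cover} there are at most $5|U||Z|$ paths in total. The function $T$ is constant on each of them. Order the paths by $T$, breaking ties arbitrarily.

An arc that joins two different paths is not tight, so it strictly raises $T$. A pair of type (S1) strictly raises $T$ by the definition of $\delta$. For a pair of type (S2), Lemma~\ref{clocks}(b) gives
\[
T(v,b)=t_{\theta_v}(b)\ge t_{\theta_u}(b)-H>t_{\theta_u}(a)=T(u,a).
\]
Hence we have an ordered partition of the system.
\end{proof}

\subsection{A choice of words determined by an ordered partition}\label{soundness}

We now show that a path which lasts for two rounds follows a straight line in the direction of a listed word. If two such lines pass through the same place in adjacent gadgets, then their directions have to be close.

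\begin{lem}\label{sound}
If $F$ is unsatisfiable, then $\hp(\Sys(F,L))\ge\frac12\gamma(L+1)|U||Z|$.
\end{lem}
\begin{proof}
Consider an ordered partition of size $r$. Call a vertex a \emph{checkpoint} if its layer is a multiple of $q$. A checkpoint is \emph{inner} if its path contains both an earlier and a later checkpoint. At most $2r$ checkpoints are not inner.

Fix $z\in Z$ and $s\in\{0,\ldots,L\}$. Let $U'$ be the set of arrays $u$ for which $(u,(z,sq))$ is inner.

\emph{Step 1. Each $u\in U'$ determines a word $\theta_u\in\Lambda_u$.} Every arc raises the layer by one. So the path through $(u,(z,sq))$ contains a vertex $(u,a_u)$ in layer $(s-1)q$ and a vertex $(u,b_u)$ in layer $(s+1)q$. Since they lie on one path, they do not form a strict pair. By (S1) there is a word $\theta_u$ with $t_{\theta_u}(b_u)\le t_{\theta_u}(a_u)$. By Lemma~\ref{clocks}(a), all arcs of the path between the two vertices are $\theta_u$-tight, and in each of the two rounds the path consists of one move of colour $\theta_u$ and $q-1$ stays. Moves of this colour exist only if $\theta_u\in\Lambda_u$. Moreover,
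\begin{equation}\label{ends}
a_u=\bigl(z-\theta_u,(s-1)q\bigr),\qquad b_u=\bigl(z+\theta_u,(s+1)q\bigr).
\end{equation}

\emph{Step 2. If $u,v\in U'$ are adjacent, then $\dist(\theta_u,\theta_v)\le6B$.} Suppose not. By \eqref{ends} and Lemma~\ref{clocks}(c), both $\delta(a_u,b_v)$ and $\delta(a_v,b_u)$ are greater than $12B\ge H$. So both
\[
\arc{(u,a_u)}{(v,b_v)}\qquad\text{and}\qquad\arc{(v,a_v)}{(u,b_u)}
\]
are strict pairs of type (S2). Each of the two paths would then precede the other, which is impossible.

\emph{Step 3. Counting.} By Lemma~\ref{selection}(b) we have $|U\setminus U'|\ge\gamma|U|$. Summing over all $z$ and $s$, we find at least $\gamma(L+1)|U||Z|$ checkpoints that are not inner. This number is at most $2r$.
\end{proof}

\begin{thm}\label{reduction}
There is a deterministic algorithm which, given a 3CNF formula $F$ of length $N$ and an integer $L\ge2$, constructs in time $2^{O(L^4\log^2L\,\log(NL))}$ a subcubic DAG $G$ without shortcuts and an integer $K\ge1$ such that
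\begin{itemize}
\item $\hp(G)\le K$ if $F$ is satisfiable, and
\item $\hp(G)>\frac{\gamma}{20}LK$ if $F$ is unsatisfiable.
\end{itemize}
Here $\gamma>0$ is an absolute constant.
\end{thm}
\begin{proof}
Apply Lemma~\ref{simulate} to $\Sys(F,L)$ and let $K=10|U||Z|$. The two inequalities follow from Lemmas~\ref{complete} and~\ref{sound}.

For the running time, we have $|U|=N^{O(k^2)}$ and $|Z|\le Lm^{3d}=2^{O(k^2\log k)}$. The number of layers, the number of words and the number of labels of an array are all $2^{O(k^2)}$. The lists and the values $\delta(a,b)$ are computed by enumeration. So the whole construction takes time $2^{O(k^2\log(Nk))}$, and $k=O(L^2\log L)$.
\end{proof}

Choosing $L$ to be a constant or a power of $\log N$ gives the main theorem.

\begin{thm}\label{main}
The following hold even for subcubic DAGs without shortcuts.
\begin{enumerate}
\item[(i)] For every constant $\rho\ge1$, it is NP-hard to approximate AHP within $\rho$.
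\item[(ii)] Let $0<\varepsilon<1/4$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm approximates AHP within $(\log n)^{1/4-\varepsilon}$, where $n$ is the number of vertices.
\end{enumerate}
\end{thm}
\begin{proof}
(i) With $L=\lceil20\rho/\gamma\rceil$, Theorem~\ref{reduction} is a polynomial-time reduction from 3SAT to AHP with gap $\rho$.

(ii) Take $L=\lceil(\log N)^{1/\varepsilon}\rceil$, so that $\log N\le L^\varepsilon$. The reduction runs in time quasi-polynomial in $N$, and for large $N$ the graph satisfies $\log n\le L^{4+2\varepsilon}$. Since $(4+2\varepsilon)(1/4-\varepsilon)<1-3\varepsilon$, we obtain
\[
(\log n)^{1/4-\varepsilon}\le L^{1-3\varepsilon}\le\frac\gamma{20}L
\]
for large $N$. An algorithm with this ratio therefore returns at most $\frac\gamma{20}LK$ paths if and only if $F$ is satisfiable. A running time that is quasi-polynomial in $n$ is also quasi-polynomial in $N$, so 3SAT would belong to $\mathrm{QP}$.
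\end{proof}

\section{Proof scripts and partial orders}\label{consequences}

The graphs of Theorem~\ref{main} are graphs of actual proofs. P\k{a}k \cite[Section~6]{Pak} shows how to write, for any nonempty DAG of in-degree at most two, a correct Mizar reasoning with at most two references per step whose graph of references is that DAG. The construction takes polynomial time.

The theorem can also be stated for partial orders. A \emph{jump} in a linear extension is a pair of consecutive elements that are incomparable, and the jump number is the least number of jumps in a linear extension.

\begin{cor}
Statements (i) and (ii) of Theorem~\ref{main}, the latter under the same assumption $\mathrm{NP}\not\subseteq\mathrm{QP}$, also hold for the following two problems.
\begin{enumerate}
\item[(a)] Reordering a Mizar reasoning of $n$ steps so as to minimize the number of maximal reasoning paths, where each step cites at most two steps and is cited at most twice.
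\item[(b)] Minimizing the number of jumps in a linear extension of an $n$-element partial order whose cover graph has maximum degree at most three.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from the construction just quoted. For (b), a DAG $G$ without shortcuts is the Hasse diagram of its reachability order. Two consecutive elements of a linear extension are comparable exactly when an arc joins them. Thus an extension with $r$ maximal reasoning paths has $r-1$ jumps. For $\rho\ge1$, the inequality $r-1\le\rho(\hp(G)-1)$ implies $r\le\rho\hp(G)$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the degree bound in these results is the least possible.

\begin{prop}
If every vertex of a DAG $G$ meets at most two arcs, then $\hp(G)$ can be computed in polynomial time.
\end{prop}
\begin{proof}
Delete the shortcuts and treat each connected component $\langle V,E\rangle$ separately. It is an oriented path or an oriented cycle. A partition into directed paths is given by a set $M\subseteq E$ in which no two arcs share a head or share a tail, and it has $|V|-|M|$ parts. A largest such set inside any prescribed set of arcs is found by bipartite matching.

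In an oriented path every such partition can be ordered. In an oriented cycle at least two arcs lie outside $M$, since there is no directed cycle and no shortcut. After $M$ is contracted these arcs form a cycle, so the partition can be ordered if and only if two of them point in opposite directions around it. It suffices to try all such pairs of arcs and to maximize $|M|$ among the remaining ones.
\end{proof}

\section{Conclusion}\label{conclusion}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time tool can reorder every proof so that its number of maximal reasoning paths is within a constant factor of the minimum. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, even the factor $(\log n)^{1/4-\varepsilon}$ is out of reach. Both statements hold inside the class of graphs for which P\k{a}k proved NP-completeness.

The bounds concern the number of paths, which is the objective of the first method of improving legibility in \cite{Pak}. In a graph without shortcuts, a sorting with $r$ paths has $|V|-r$ steps that use \texttt{then}, and $|E|-|V|+r$ references between different paths. These two objectives have the same optimal sortings as ours, but approximation ratios do not transfer to them, and we claim no ratio for either.

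We do not know whether the exponent $1/4$ can be increased. It arises because the reduction has size about $2^{k^2}$, up to logarithmic factors in the exponent, while the paths of Lemma~\ref{cover} last for about $\sqrt{k/\log k}$ rounds. We also leave open whether a polylogarithmic ratio is achievable for all DAGs, and whether a lower bound that grows with $n$ follows from $\mathrm P\ne\mathrm{NP}$ alone.

\end{document}
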